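\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sQ}{\mathscr{Q}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Identities between Cantor-like neural networks]{Refinement equations, splines, and identities between Cantor-like neural networks}
\author{Claude}
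\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when two one-layer neural networks with Cantor-like activation functions compute the same function. For the distribution functions of Bernoulli convolutions, with a scaling factor $\beta>1$ chosen separately for each neuron, all identities follow from refinement and reflection, except when some $\beta$ equals $2^{1/k}$. We also prove two general theorems, for arbitrary real dilations and translations and with no separation condition. A compactly supported distribution satisfying linear relations at two multiplicatively independent scales is a spline. Laplace transforms of refinable distributions are linearly independent over the exponential polynomials as soon as they are pairwise independent.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

There is a large literature on whether the function computed by a feedforward Neural Network (NN) determines its weights; see e.g., \cite{Sus,Fef,KK,VB}, and \cite{GT,KMMM} for recent work. For one hidden layer, the task is to find all linear relations among the affine copies $\sigma(ax+b)$ of the activation function. These are the \emph{affine symmetries} of \cite{VB}. The general uniqueness theorem in \cite{KK} sets aside those activation functions which are linear combinations of several of their own affine copies.

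Jorgensen, Song and Tian \cite{JST} propose activation functions of just this kind. They start from the positive definite (p.d.) kernel $\mu(A\cap B)$, where $\mu$ is the invariant measure of an iterated function system (IFS), and use the distribution function of $\mu$ as activation. For Lebesgue measure the kernel is $\min(x,y)$, and \cite[Lemma 3.2]{JST} shows that the weight of a neuron may then be traded for any positive multiple of it. We ask what remains of this freedom for Cantor-like $\mu$. When do two such networks compute the same function? Can a network with scaling by 3 ever agree with a network with scaling by 4?

The model case is the distribution function $\sigma_\beta$ of the Bernoulli convolution on $[0,1]$ with scaling $\beta>1$. Here $\sigma_2$ is the clipped ReLU, while $\sigma_3$ and $\sigma_4$ are Cantor staircases. Two identities are evident, \emph{splitting} and \emph{reflection}:
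\begin{equation}\label{eq:moves}
\sigma_\beta(t)=\tfrac12\sigma_\beta(\beta t)+\tfrac12\sigma_\beta(\beta t-\beta+1),\qquad
\sigma_\beta(t)=1-\sigma_\beta(1-t).
\end{equation}
Theorem \ref{thm:main} states that they generate all identities between one-layer networks, in every input dimension, even if $\beta$ is a trainable parameter of each neuron. The only exceptions are the values $\beta=2^{1/k}$. The restriction to one hidden layer is necessary (Example \ref{ex:deep}).

For more general activation functions, the dividing line is between splines and all other self-similar distributions. A compactly supported distribution which satisfies relations at two independent scales must be a spline (Theorem \ref{thm:two}). Refinable distributions, for all scaling factors at once, have no linear dependencies beyond the pairwise ones (Theorem \ref{thm:ind}). The relations for a solution of a refinement equation follow from a finite list if and only if that solution is not a spline (Corollary \ref{cor:fin}).

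The closest earlier results that we know require either integer data or separation. Sun and Zhang \cite{SZ} treat distributions satisfying two refinement equations with integer dilations and translations; for refinable splines with real data see \cite{DFW}. Theorem \ref{thm:two} is also an analogue of Cobham's theorem \cite{Cob}, and of its extension to Mahler equations in two integer bases \cite{AB,SS}. On the geometric side, similar copies of a self-similar set are studied in \cite{FW,EKM} under the open set condition or strong separation. Those methods are suited to a single $\beta>2$. They do not apply to $1<\beta<2$, where the support is an interval, or to overlapping projections such as those in Section \ref{sec:img}.

\section{Affine relations, splines, and refinable distributions}\label{sec:rel}

On a line, the derivative of a one-layer network is a finite combination of affine copies of compactly supported measures. In this section we study such combinations for general distributions. We return to networks in Section \ref{sec:nn}.

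\textbf{Conventions.} Distributions are complex valued and live on $\R$. A \emph{relation} for $f$ is an identity
\begin{equation}\label{eq:rel}
\sum_{i=1}^n c_i\,f(a_ix+b_i)=0,
\end{equation}
where $n\ge1$, all $c_i\neq0$, and the pairs $(a_i,b_i)\in(\R\setminus\{0\})\times\R$ are distinct. It is a \emph{$\Lambda$-relation} if all dilations $a_i$ lie in a given multiplicative subgroup $\Lambda\subset(0,\infty)$. A \emph{spline} is a compactly supported distribution which is a polynomial on each component of the complement of some finite set. Thus point masses and their derivatives are allowed.

For compactly supported $f$, set $\widehat f(z)=\langle f,e^{-zx}\rangle$, an entire function. Let $\sE$ be the ring of finite sums $\sum_j d_je^{t_jz}$, with $d_j\in\CC$ and $t_j\in\R$, and let $\sF$ be its field of fractions. Two nonzero meromorphic functions are \emph{proportional} if their quotient is in $\sF$. The transform of $f(ax+b)$ is $|a|^{-1}e^{bz/a}\widehat f(z/a)$. Hence the translates of $f\ne0$ are linearly independent, and $f$ has a $\Lambda$-relation iff the family $\{\widehat f(az)\}_{a\in\Lambda}$ is linearly dependent over $\sF$.

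Every nonzero $R\in\sF$ satisfies, as $z\to+\infty$,
\begin{equation}\label{eq:lead}
R(z)=c\,e^{tz}(1+o(1)),\qquad zR'(z)/R(z)=tz+o(1),
\end{equation}
for some $c\ne0$ and $t\in\R$. The \emph{leading coefficient} $c$ is unchanged by $z\mapsto az$, $a>0$. The powers $z^m$, $m\in\Z$, are linearly independent over $\sF$, since the functions $z^me^{tz}$ are independent over $\CC$. Some derivative of a spline has finite support, so the transform of a spline is a finite sum
\begin{equation}\label{eq:spl}
\sum_{m\in\Z}z^mE_m(z),\qquad E_m\in\sE.
\end{equation}

\subsection{Germs and dilation operators}

For $a>0$ put $D_ag(x)=g(ax)$. A \emph{dilation operator} is a nonempty finite sum $p(D)=\sum c_iD_{a_i}$, with distinct $a_i>0$ and $c_i\ne0$. Its \emph{symbol} is $p(s)=\sum c_ia_i^s$. These operators commute with each other and with $\theta=x\,d/dx$.

We use two spaces of germs of distributions at $0$. The space $\sO$ consists of the real analytic germs. The space $\sQ$ consists of the germs $g$ such that $r(\theta)g=0$ for some nonzero polynomial $r$. Both are invariant under dilations. On each side of $0$, a germ in $\sQ$ is a finite combination of functions $|x|^s\log^k|x|$; so it extends to a distribution on $\R$ which is analytic off $0$. Germs supported at $0$ belong to $\sQ$, and comparison of Taylor coefficients shows that $\sQ\cap\sO$ is the space of polynomials.

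The first lemma is in the spirit of the theory of mean-periodic functions \cite{Sch}.

\begin{lem}\label{lem:hom}
Let $g$ be a germ annihilated by a nonempty family of dilation operators whose symbols have only finitely many common zeros. Then $g\in\sQ$.
\end{lem}

\begin{proof}
Represent $g$ by a compactly supported distribution. It has finite order, so the Mellin transform $M(s)=\langle g,x_+^{-s-1}\rangle$ is holomorphic when $\Re s$ is sufficiently negative. In the variable $\log x$, this is the Laplace transform of $g|_{(0,\infty)}$. The operators $D_a$ and $\theta$ multiply $M$ by $a^s$ and $s$, respectively.

For $p$ in the family, $p(D)g$ has compact support and vanishes near $0$. Thus $A=pM$ extends to an entire function with
\begin{equation}\label{eq:pw}
|A(s)|\le C(1+|s|)^Ce^{C|\Re s|}.
\end{equation}
It follows that $M$ is meromorphic on $\CC$, with poles only at common zeros of the symbols. Choose a nonzero polynomial $r$ such that $rM$ is entire.

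Fix one symbol $p(s)=\sum c_ia_i^s$. For each unit vector $(d_i)$, the function $w\mapsto\sum d_ia_i^w$ has no zero on some circle about $0$ of radius at most $1$. The same circle gives a uniform lower bound for nearby unit vectors. We apply this to the normalization of $(c_ia_i^{s_0})$ and use compactness of the unit sphere. The result is that every $s_0\in\CC$ is the center of a circle of radius at most $1$ on which $|p|\ge c\,e^{-C|\Re s_0|}$, with $c,C>0$ independent of $s_0$.

By the maximum principle, $rM=rA/p$ satisfies a bound of the form \eqref{eq:pw}. By the Paley--Wiener--Schwartz theorem and uniqueness of Laplace transforms, $r(\theta)g$ vanishes on some interval $(0,\varepsilon)$. The same argument applies to the left of $0$. So a nonzero polynomial in $\theta$ maps $g$ to a germ supported at $0$, and $g\in\sQ$.
\end{proof}

\begin{lem}\label{lem:inhom}
Suppose the symbols $p$ and $q$ have finitely many common zeros. If $p(D)g$ and $q(D)g$ are in $\sQ+\sO$, then so is $g$.
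\end{lem}

\begin{proof}
We have $p(D)x^k=p(k)x^k$, and $|p(k)|\ge c^k$ for some $c>0$ and all large integers $k$. Hence every analytic germ lies in $p(D)\sO$, up to a polynomial. After subtracting an analytic germ from $g$, we may assume $p(D)g\in\sQ$.

Write $q(D)g=g_1+e$ with $g_1\in\sQ$ and $e\in\sO$. Then
\[
p(D)e=q(D)p(D)g-p(D)g_1\in\sQ\cap\sO .
\]
So $p(D)e$ is a polynomial, and therefore $e$ is one too. Now a single nonzero polynomial $r(\theta)$ annihilates both $p(D)g$ and $q(D)g$. Lemma \ref{lem:hom} gives $r(\theta)g\in\sQ$, whence $g\in\sQ$.
\end{proof}

For $y\in\R$, let $f_y$ denote the germ at $0$ of $f(y+\cdot)$. The set
\[
B(f)=\{y\in\R: f_y\notin\sQ+\sO\}
\]
is contained in $\supp f$. It is closed, because $f$ is analytic in a punctured neighborhood of each point outside $B(f)$.

\begin{lem}\label{lem:spline}
If $f$ has compact support and $B(f)=\emptyset$, then $f$ is a spline.
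\end{lem}

\begin{proof}
By compactness, $f$ is analytic outside finitely many points $t_1<\dots<t_m$. We may assume $f\ne0$, so that $m\geq1$. Choose $g_j\in\sQ$, extended to $\R$, such that
\[
e(x)=f(x)-\sum_j g_j(x-t_j)
\]
is analytic on $\R$. Let $g_j^+$ be the restriction of $g_j$ to $(0,\infty)$. On $(t_m,\infty)$ the function $f$ is analytic and eventually zero. Therefore
\begin{equation}\label{eq:cont}
e(x)+\sum_jg_j^+(x-t_j)=0,\qquad x>t_m .
\end{equation}
This shows that $g_m^+$ continues analytically across $0$. The continuation is in $\sQ\cap\sO$, so it is a polynomial. With $g_m^+$ read as that polynomial, \eqref{eq:cont} extends to $x>t_{m-1}$. Repeating the argument, we find that all $g_j^+$, and then $e$, are polynomials. Starting from the left, the restrictions of the $g_j$ to $(-\infty,0)$ are polynomials as well.
\end{proof}

\subsection{Two independent scales}

We shall read a relation from left to right, as a rule which determines each germ from earlier ones up to a dilation operator.

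\begin{lem}\label{lem:loc}
Let $f$ satisfy \eqref{eq:rel} with all $a_i>0$. For each $y\in\R$ there is a dilation operator $p_y(D)$, formed from some of the terms $c_iD_{a_i}$, such that $p_y(D)f_y$ is a linear combination of dilates of germs $f_{y'}$ with $y'<y$. If the $a_i$ take only two values, then $p_y$ has a single term for all $y$, with at most one exception.
\end{lem}

\begin{proof}
The map $x\mapsto\max_i(a_ix+b_i)$ is an increasing bijection of $\R$. Let $x$ be the preimage of $y$, and put $y_i=a_ix+b_i\le y$. Then \eqref{eq:rel} gives $\sum c_iD_{a_i}f_{y_i}=0$. The terms with $y_i=y$ have distinct $a_i$, and we let them form $p_y(D)$. For the last assertion, two lines of different slopes meet only once.
\end{proof}

\begin{thm}\label{thm:two}
Let $f\neq0$ be a compactly supported distribution having both a $\Lambda_1$-relation and a $\Lambda_2$-relation, where $\Lambda_1\cap\Lambda_2=\{1\}$.
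\begin{enumerate}
\item The support of $f$ has an isolated point or contains an interval.
\item If $\Lambda_1$ is cyclic, then $f$ is a spline.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p_y$ and $q_y$ be the symbols which Lemma \ref{lem:loc} assigns to the two relations.

Part (1). Take $y=\min\supp f$, and write $g=f_y$, $p=p_y$, $q=q_y$. Then $g\ne0$ and $p(D)g=q(D)g=0$, so both operators have at least two terms. Suppose $y$ is not isolated in $\supp f$.

Solving $p(D)g=0$ for the term with the largest dilation gives $g(x)=\sum d_ig(\lambda_ix)$ with all $\lambda_i<1$. By iteration, $g$ extends from a small interval $(0,\varepsilon)$ to a solution $\tilde g$ on $(0,\infty)$. Also, a solution which vanishes near $0$ vanishes identically. The latter applies to $q(D)\tilde g$. So $\tilde g$ is annihilated by the ideal $(p,q)$ in the group algebra of $\Lambda_1\Lambda_2$.

We may assume $\Lambda_j\cong\Z^{n_j}$ with $n_j\geq1$; put $n=n_1+n_2$. Let $X_j\subset\Lambda_j$ correspond to $\{1,\dots,N\}^{n_j}$. The multiples $D_a\,p(D)$ supported in $X_1$ are linearly independent, and their number is $N^{n_1}-O(N^{n_1-1})$. Hence $X_1$ spans a space of dimension $O(N^{n_1-1})$ modulo $p$, and similarly for $X_2$ and $q$. So $X_1X_2$ spans a space of dimension $O(N^{n-2})$ modulo $(p,q)$.

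On the other hand, $X_1X_2$ has $N^n$ elements, whose logarithms lie in an interval of length $O(N)$. For fixed $\delta>0$, at least $c\,\delta N^{n-1}$ of these logarithms lie in one interval of length $\delta$. Taking $N$ large, we obtain a nonzero element of $(p,q)$ whose dilations differ by factors at most $e^\delta$. Solving for the smallest dilation gives a finite sum
\[
\tilde g(x)=\sum_i d_i'\,\tilde g(\lambda_i'x),\qquad 1<\lambda\le\lambda_i'\le e^\delta .
\]
If $\tilde g$ vanished on an interval $(x_0,x_1)$ with $x_0>0$, we could take $e^\delta<x_1/x_0$. Then $\tilde g$ would vanish on $(x_0/\lambda,x_1)$, and by iteration on $(0,x_1)$. This contradicts the assumption that $y$ is not isolated. Thus $\supp f$ contains an interval.

Part (2). Let $\Lambda_1=\beta^\Z$ with $\beta>1$, and let $y$ be arbitrary. Since $p_y$ is a Laurent polynomial in $\beta^s$, its zeros lie in finitely many progressions $s_0+2\pi ik/\log\beta$, $k\in\Z$. Along such a progression, $q_y(s)=\sum c_ja_j^s$ takes the values
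\[
\sum_jc_ja_j^{s_0}\,\eta_j^k,\qquad \eta_j=\exp(2\pi i\log a_j/\log\beta).
\]
The Skolem--Mahler--Lech theorem \cite{Lec} states that such a sequence, if it has infinitely many zeros, vanishes on an infinite arithmetic progression. But no quotient $\eta_j/\eta_l$ with $j\ne l$ is a root of unity, because $\Lambda_2\cap\beta^\Z=\{1\}$. A Vandermonde determinant then excludes vanishing on a progression. So $p_y$ and $q_y$ have finitely many common zeros. (This use of the theorem goes back to \cite{PT}.)

If $B(f)$ were nonempty, it would have a least element $y$. Lemma \ref{lem:loc} puts $p_y(D)f_y$ and $q_y(D)f_y$ in $\sQ+\sO$, and Lemma \ref{lem:inhom} yields the contradiction $y\notin B(f)$. Now apply Lemma \ref{lem:spline}.
\end{proof}

\begin{rem}
Part (2) cannot be improved: by \eqref{eq:spl}, a spline has a $\Lambda$-relation for every $\Lambda\ne\{1\}$. We do not know whether (2) holds when neither group is cyclic. Cyclicity served only to show that $p_y$ and $q_y$ have finitely many common zeros. For general groups, this is a case of Shapiro's conjecture on exponential polynomials; see \cite{PT}.
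\end{rem}

\subsection{The case of refinable distributions}

When a single dilation factor governs $f$, all of its relations can be described.

\begin{defn}
For a compactly supported $f\ne0$, with $u=\widehat f$, let
\[
G(u)=\{a\in\R\setminus\{0\}: u(az)/u(z)\in\sF\}.
\]
This is a multiplicative group; let $G_+(u)$ be its positive part. We call $f$, and also $u$, \emph{refinable} if $G_+(u)\neq\{1\}$.
\end{defn}

This includes every nonzero compactly supported solution of a refinement equation
\begin{equation}\label{eq:ref}
f(x)=\sum_{j=1}^m d_j\,f(\beta x-t_j),\qquad \beta,t_j\in\R,\quad|\beta|>1,
\end{equation}
and so, in particular, the scaling functions of compactly supported wavelets.

\begin{thm}\label{thm:cyc}
Let $f$ be refinable, and $u=\widehat f$. If $f$ is a spline, then $u\in z^m\sF$ for some $m\in\Z$, and $G(u)=\R\setminus\{0\}$. Otherwise $G_+(u)$ is cyclic.
\end{thm}

\begin{proof}
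Let $f$ be a spline, with $u$ as in \eqref{eq:spl}, and let $u(\beta z)=R(z)u(z)$ with $\beta>1$, $R\in\sF$. Then $\beta^mE_m(\beta z)=R(z)E_m(z)$ for each $m$. If $E_m\neq0$, the leading coefficient of $R$ must be $\beta^m$. So only one $m$ occurs, which proves the first assertion.

Now suppose $G_+(u)$ is not cyclic, so that it is dense in $(0,\infty)$. Each $a\ne1$ in $G_+(u)$ gives a relation with dilations $1$ and $a$. At $y_0=\min\supp f$, the operator from Lemma \ref{lem:loc} annihilates $f_{y_0}\ne0$. Its symbol therefore has two terms, $c_a+c_a'a^s$. If $s,s'$ are common zeros of all these symbols, then $a^{s-s'}=1$ for a dense set of $a$, so $s=s'$. By Lemma \ref{lem:hom}, $y_0\notin B(f)$.

For a fixed one of these relations, $y_0$ is the exceptional point in Lemma \ref{lem:loc}. At any other $y$, the germ $f_y$ is itself a combination of dilates of earlier germs. Hence $B(f)$ has no least element, so it is empty, and $f$ is a spline.
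\end{proof}

\begin{thm}\label{thm:ind}
Let $u_1,\dots,u_n$ be refinable, with no assumption relating the groups $G(u_i)$. If no two of them are proportional, then they are linearly independent over $\sF$.
\end{thm}

\begin{proof}
We regard the meromorphic functions on $\CC$ as a module over the ring of operators generated by multiplication by $\sF$ and by the substitutions $z\mapsto az$, $a>0$.

\emph{Step 1. Suppose some $\beta>1$ lies in every $G(u_i)$. If a submodule $W$ contains $v=\sum v_i$, where $0\ne v_i\in\sF u_i$, then it contains each $v_i$.}

This is the usual argument for dissimilar hypergeometric terms; compare \cite{Pet}. We have $v_i(\beta z)=R_i(z)v_i(z)$ with $R_i\in\sF$. The $R_i$ are distinct. Otherwise some $v_i/v_j$ would be invariant under $z\mapsto\beta z$, hence constant by its Laurent expansion at $0$. Now $W$ contains
\[
v(\beta z)-R_n(z)v(z)=\sum_{i<n}(R_i-R_n)v_i,
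\]
and induction on $n$ applies. With $W=0$, this proves the theorem when there is a common $\beta$.

\emph{Step 2.} For refinable $u$, let $M(u)$ be the $\sF$-span of the functions $u(az)$, $a>0$. These all have the same group $G(u)$. By Step 1, a nonzero submodule of $M(u)$ contains one of them; so $M(u)$ is simple. Put
\[
H(u)=\{a>0: a^k\in G(u)\text{ for some integer }k\ge1\}.
\]
If $a\in H(u)$, then for every $v\in M(u)$ the functions $v(a^jz)$, $j\in\Z$, span a finite-dimensional $\sF$-space. If $a\notin H(u)$, this fails for $v=u$, by Step 1. So $H(u)$ depends only on the isomorphism class of $M(u)$.

\emph{Step 3.} Suppose, after discarding some indices, that $\sum v_i=0$ with $0\ne v_i\in\sF u_i$. Let $I=\{i:H(u_i)=H(u_1)\}$. The groups $G(u_i)$, $i\in I$, share some $\beta>1$, and
\[
\sum_{i\in I}v_i\in W:=\sum_{j\notin I}M(u_j).
\]
By Step 1, $M(u_1)\subset W$. A simple submodule of a finite sum of simple modules is isomorphic to one of them. Hence $H(u_1)=H(u_j)$ for some $j\notin I$, a contradiction.
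\end{proof}

We say that a relation \emph{follows from} a list of relations if, as a formal sum, it is a linear combination of members of the list, each with $x$ replaced by some $ax+b$, $a\ne0$.

\begin{cor}\label{cor:fin}
Let $f\ne0$ be a compactly supported solution of \eqref{eq:ref}. All relations for $f$ follow from a finite list of them if and only if $f$ is not a spline. If $G(\widehat f)=\beta^\Z$, they follow from \eqref{eq:ref} alone.
\end{cor}

\begin{proof}
Suppose $f$ is not a spline, and put $G=G(\widehat f)$. By Theorem \ref{thm:cyc}, $G/\beta^\Z$ has a finite set $T$ of representatives. By Theorem \ref{thm:ind}, any relation splits into relations with dilations in a single coset of $G$, and after a substitution this coset is $G$. Repeated use of \eqref{eq:ref} moves all dilations into $\beta^NT$ for some large $N$. A second substitution moves them into $T$. If $T$ has one element, the resulting formal sum is zero.

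In general, relations with dilations in $T$ correspond to solutions $(E_a)\in\sE^T$ of
\[
\sum_{a\in T}E_aR_a=0,\qquad R_a(z)=\widehat f(z/a)/\widehat f(z)\in\sF,
\]
and multiplication by $e^{bz}$ corresponds to $x\mapsto x+b$. After clearing denominators, the $R_a$ lie in the subring of $\sE$ with exponents in some finitely generated subgroup of $\R$. This subring is Noetherian, and $\sE$ is a free module over it. So the solutions form a finitely generated $\sE$-module.

Conversely, the dilations in a finite list generate a countable group $\Lambda$. An identity which follows from the list stays true if we keep only the terms with dilations in $\Lambda$. If $f$ is a spline, Theorem \ref{thm:cyc} gives a relation with dilations $1$ and $a$, for any $a\notin\Lambda$. This relation fails the test, since translates of $f$ are independent.
\end{proof}

\section{Neural Network identities from Cantor-like kernels}\label{sec:nn}

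We now apply Section \ref{sec:rel} to activation functions, first for general IFS measures and then for the family $\sigma_\beta$.

\begin{defn}
An \emph{IFS measure} \cite{Hut} is a compactly supported, non-atomic probability measure $\mu$ on $\R$ such that
\begin{equation}\label{eq:ifs}
\mu=\sum_{j=1}^m\pi_j\,\mu\circ S_j^{-1},\qquad S_j(x)=\rho_jx+t_j,\quad 0<|\rho_j|<1,\quad\pi_j>0.
\end{equation}
Overlaps are allowed. The IFS is regarded as part of the data, and $\Lambda(\mu)$ denotes the group generated by the $|\rho_j|$. On half-lines, the p.d. kernel $\mu(A\cap B)$ becomes
\[
K_\mu(s,t)=\sigma_\mu(\min(s,t)),\qquad\sigma_\mu(t)=\mu((-\infty,t]).
\]
A \emph{one-layer $\mu$-network} is a finite sum $c_0+\sum_ic_i\,\sigma_\mu(\langle w_i,x\rangle+b_i)$, where $x\in\R^d$, $w_i\in\R^d\setminus\{0\}$, and $b_i,c_i\in\R$.
\end{defn}

\begin{thm}\label{thm:ifs}
Let $\mu,\nu$ be IFS measures with $\Lambda(\mu)\cap\Lambda(\nu)=\{1\}$. Suppose $\Phi:\R^d\to\R$ is computed both by a one-layer $\mu$-network and by a one-layer $\nu$-network.
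\begin{enumerate}
\item If $\supp\mu$ is nowhere dense, then $\Phi$ is constant.
\item If $\Lambda(\mu)$ is cyclic, then $\Phi$ is piecewise polynomial on every line. It is constant if, in addition, $\mu$ or $\nu$ is singular.
\end{enumerate}
\end{thm}

\begin{proof}
Let $f$ be the derivative of $\Phi$ along a line. It is a non-atomic signed measure, and $\widehat f(z)=\sum_iE_i(z)\widehat\mu(a_iz)$ with $E_i\in\sE$. We claim that $f$ has a $\Lambda(\mu)$-relation.

Identify $\Lambda(\mu)$ with $\Z^n$, and let $X$ correspond to $\{1,\dots,N\}^n$. By \eqref{eq:ifs}, $\widehat\mu(\pm a_i\lambda z)$ is an $\sE$-combination of the functions $\widehat\mu(\pm a_i\lambda|\rho_j|z)$. Apply this as long as $\lambda\in X$. Since $\lambda$ decreases at each step, the process ends in $\bigcup_j|\rho_j|X\setminus X$, a set of $O(N^{n-1})$ elements. Thus the $N^n$ functions $\widehat f(\lambda z)$, $\lambda\in X$, lie in an $\sF$-space of dimension $O(N^{n-1})$. For large $N$ they are dependent, as claimed. In the same way $f$ has a $\Lambda(\nu)$-relation.

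In case (1), $\supp f$ is nowhere dense and has no isolated points, so $f=0$ by Theorem \ref{thm:two}(1). In case (2), $f$ is a spline by Theorem \ref{thm:two}(2), and a non-atomic singular spline is zero.
\end{proof}

Feng and Wang \cite{FW} proved that a similarity which maps a self-similar set into itself has ratio logarithmically commensurable with that of the set. They assume equal ratios, the open set condition, and dimension less than $1$. The following counterpart for measures needs neither of the last two hypotheses.

\begin{cor}
Let $\mu$ be an IFS measure whose maps all have ratio $\rho$, and suppose $\mu$ is not a spline. If $\mu$ satisfies \eqref{eq:ifs} for any other IFS, then $\log|\rho_j|/\log|\rho|$ is rational for every $j$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:ind}, the terms of \eqref{eq:ifs} with $\rho_j\notin G(\widehat\mu)$ sum to zero. They are positive measures, so there are none. Thus $\rho^2$ and all $\rho_j^2$ lie in $G_+(\widehat\mu)$, which is cyclic by Theorem \ref{thm:cyc}.
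\end{proof}

For $\beta>1$, let $\mu_\beta$ be the IFS measure for the maps $x/\beta$ and $(x+\beta-1)/\beta$, with equal weights. We write $\sigma_\beta$ and $K_\beta$ for its distribution function and kernel. The convex hull of its support is $[0,1]$, the identities \eqref{eq:moves} hold, and
\begin{equation}\label{eq:prod}
\widehat\mu_\beta(z)=\prod_{k\ge1}\frac{1+e^{-(\beta-1)\beta^{-k}z}}2,\qquad
\widehat\mu_\beta(-z)=e^z\,\widehat\mu_\beta(z).
\end{equation}
We call $\beta$ \emph{exceptional} if $\beta=2^{1/k}$ for an integer $k\ge1$.

\begin{problem*}
Find all identities between networks
\begin{equation}\label{eq:net}
\Phi(x)=c_0+\sum_{i=1}^nc_i\,\sigma_{\beta_i}(\langle w_i,x\rangle+b_i),\qquad x\in\R^d,\quad w_i\neq0 .
\end{equation}
\end{problem*}

In view of Theorem \ref{thm:ind}, we need a test for proportionality. For $z>0$ set
\[
\Psi_\beta(z)=\sum_{k\in\Z}h\big((\beta-1)\beta^{-k}z\big),\qquad h(x)=\frac{x}{1+e^x}.
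\]
The series converges locally uniformly for $\Re z>0$. So $\Psi_\beta$ is real analytic, and $\Psi_\beta(\beta z)=\Psi_\beta(z)$. Its Fourier coefficients are computed as in de Bruijn's work on Mahler's partition problem \cite{Bru}.

\begin{lem}\label{lem:psi}
For a finite product $u(z)=e^{tz}\prod_j\widehat\mu_{\beta_j}(a_jz)$, with $t$ real and $a_j$ real and nonzero, put $\Psi_u(z)=\sum_j\Psi_{\beta_j}(|a_j|z)$.
\begin{enumerate}
\item If two such products $u,v$ are proportional, then $\Psi_u=\Psi_v$.
\item The mean of $\Psi_\beta$, as a function of $\log z$, is $\log2/\log\beta$.
\item If $\beta$ is not exceptional, $a>0$, and $\Psi_\beta(az)=\Psi_\beta(z)$ for all $z$, then $a\in\beta^\Z$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:prod}, $-zu'(z)/u(z)=t'z+\Psi_u(z)+o(1)$ as $z\to+\infty$, for some $t'\in\R$. If $u/v\in\sF$, then \eqref{eq:lead} gives $\Psi_u-\Psi_v=t''z+o(1)$. The left side is bounded, so $t''=0$. It is also almost periodic in $\log z$, so it vanishes identically. This is (1).

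For $s\in(2\pi i/\log\beta)\Z$, unfolding the sum gives
\[
\int_1^\beta\Psi_\beta(z)\,z^{s}\,\frac{dz}z=(\beta-1)^{-s}\int_0^\infty\frac{x^s}{1+e^x}\,dx .
\]
At $s=0$ the last integral is $\log2$, which proves (2). For $s\ne0$ it equals
\[
\Gamma(1+s)\,(1-2^{-s})\,\zeta(1+s),
\]
and the Riemann zeta function has no zeros with real part $1$; see \cite[Chapters II, III]{Tit}. Take $s=2\pi i/\log\beta$. Then $2^{-s}=1$ only if $\beta$ is exceptional. Otherwise the first Fourier coefficient of $\Psi_\beta$ is nonzero, and invariance under $z\mapsto az$ forces $a^s=1$, i.e., $a\in\beta^\Z$.
\end{proof}

We say that two neurons in \eqref{eq:net} are in the same \emph{class} if $\beta_i=\beta_j$ and $w_i\in\pm\beta_i^\Z\,w_j$.

\begin{thm}\label{thm:main}
Consider networks \eqref{eq:net} in which no $\beta_i$ is exceptional.
\begin{enumerate}
\item Two of them compute the same function on $\R^d$ if and only if they can be turned into one and the same network by applying \eqref{eq:moves} finitely many times and collecting like terms.
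\item Suppose the $n$ neurons of $\Phi$ lie in different classes, and $c_1,\dots,c_n\ne0$. Then every such network computing $\Phi$ has at least $n$ neurons. One with exactly $n$ neurons differs from \eqref{eq:net} only by their order and by reflections.
\end{enumerate}
Assertion (1) fails for $\sigma_\beta$-networks whenever $\beta$ is exceptional.
\end{thm}

\begin{proof}
We first show that \emph{if a network is constant, then so is its partial sum over each class}. Collect the neurons with parallel weights, so that the network takes the form $\sum_\omega\Phi_\omega(\langle\omega,x\rangle)$ with pairwise nonparallel unit vectors $\omega$. Each $\Phi_\omega$ is constant near $+\infty$ and near $-\infty$. If there are several directions, fix $\omega$ and choose $v\perp\omega$ which is not orthogonal to any of the others. Replacing $x$ by $x+tv$ and letting $t\to\infty$ shows that $\Phi_\omega$ is constant. So we may take $d=1$.

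The derivative of $\sigma_\beta(ax+b)$ has transform proportional to $\widehat\mu_\beta(z/a)$. Neurons in one class give proportional transforms, by \eqref{eq:prod}. Conversely, suppose $\widehat\mu_\beta(z/a)$ and $\widehat\mu_{\beta'}(z/a')$ are proportional. Parts (1) and (2) of Lemma \ref{lem:psi} give $\beta=\beta'$, and part (3) gives $a'\in\pm\beta^\Z a$. The claim now follows from Theorem \ref{thm:ind}.

Part (1). Sufficiency is clear. For necessity, apply the claim to the difference of the two networks. Within each class, reflect and split until all neurons of both networks have the same weight vector. The two partial sums differ by a constant, and translates of $\mu_\beta$ are linearly independent. So the coefficients agree once like terms are collected. The constant terms must then agree as well.

Part (2). By the claim, a second network has at least one neuron in each of the $n$ classes. If it has $n$ neurons in all, each class gives an identity
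\[
c\,\sigma_\beta(t)=c'\sigma_\beta(at+b)+\text{const},\qquad c\ne0 .
\]
Comparing the convex hulls of the supports of the derivatives, we find that $at+b$ is $t$ or $1-t$. Accordingly $c'=c$ or $c'=-c$.

Finally let $\beta=2^{1/k}$. As in \cite{Win}, group the factors of \eqref{eq:prod} by their index modulo $k$, and use $\prod_{j\ge1}\frac12(1+e^{-2^{-j}w})=(1-e^{-w})/w$. This gives $\widehat\mu_\beta\in z^{-k}\sF$. So for every $a>0$ some nonconstant combination of translates of $\sigma_\beta(x)$ equals a combination of translates of $\sigma_\beta(ax)$. For $a\notin\beta^\Z$ this cannot come from \eqref{eq:moves}, since those operations preserve the partial sum over each class up to a constant.
\end{proof}

The networks in \cite{JST} are defined on bounded domains, and their neurons are kernel sections with a truncation parameter. For Cantor measures, the separation into classes persists in that setting.

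\begin{cor}\label{cor:local}
Let all $\beta_i>2$ and $\tau_i\in(-\infty,\infty]$. If
\[
\sum_ic_i\,K_{\beta_i}(\langle w_i,x\rangle+b_i,\ \tau_i)
\]
is constant on a convex open set $\Omega\subset\R^d$, then so is its partial sum over each class.
\end{cor}

\begin{proof}
Form the functions $\Phi_\omega$ as above. Each is locally constant outside a compact nowhere dense set. Suppose there are several directions. Every nonempty slice $\{x\in\Omega:\langle\omega,x\rangle=t\}$ then contains a point near which the terms from all other directions are constant. So $\Phi_\omega$ is constant near $t$, and we are reduced to the case where $\Omega$ is an interval.

Since no atoms occur, it suffices to treat an open subinterval $J$ which contains no truncation point. On $J$ each neuron is either constant or untruncated, and we discard the constant ones. Choose $x_1<x_2$ in $J$, outside the supports of the derivatives of all the $\sigma_{\beta_i}(w_ix+b_i)$. After enough splittings, the derivative of each neuron is supported either inside $[x_1,x_2]$ or outside it. The neurons of the first kind form a network which is constant on all of $\R$. By the claim in the previous proof, each class sum is constant on $[x_1,x_2]$. Such intervals exhaust $J$.
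\end{proof}

\begin{example}\label{ex:deep}
With two hidden layers there are further identities. Let $\sigma=\sigma_4$, so that $\sigma(\sum_{k\geq1}3e_k4^{-k})=\sum_{k\geq1}e_k2^{-k}$ for digits $e_k\in\{0,1\}$. Let $Z$, respectively $T$, be the set of these points whose digits vanish at all odd, respectively all even, places. Then
\[
\sigma\big(3\sigma(x+t)-3\sigma(t)\big)=\sigma\big(3\sigma(x)\big)\qquad\text{for all }x\in\R,\ t\in T .
\]
Indeed, $\sigma(x+t)=\sigma(x)+\sigma(t)$ for $x\in Z$, so the two sides agree on $Z$. Both are nondecreasing with values in $[0,1]$, and they map the compact set $Z$ onto $[0,1]$. Hence they agree everywhere. The operations \eqref{eq:moves} produce only rational biases from $\sigma(x)$, whereas $T$ is uncountable. We leave open the description of all identities between deep networks.
\end{example}

\section{Applications to views of Cantor dust}\label{sec:img}

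In \cite[Section 4]{JST}, a network is trained to recognize the scaling factor of a 3D Cantor set from an image taken with random viewing angle and zoom. The task presupposes that the image determines the scaling factor. For projections to a line this is false, since by \eqref{eq:prod} $\mu_3$ is a linear image of $\mu_9\times\mu_9$. We show that it is true for plane images, in the idealized model of parallel projection with additive intensities and exact data.

For $\beta>2$, a \emph{view of scale $\beta$} is the push-forward of $\mu_\beta\times\mu_\beta\times\mu_\beta$ under an affine map $\R^3\to\R^2$ of rank two. A \emph{picture of scale $\beta$} is a finite linear combination of such views. The pieces may overlap in any way, and the coefficients may have either sign.

\begin{thm}
Let $P_1,\dots,P_n$ be pictures of distinct scales $\beta_1,\dots,\beta_n>2$. If $\sum P_i=0$, then each $P_i=0$. In particular, a nonzero picture determines its scale.
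\end{thm}

\begin{proof}
Consider a view of scale $\beta$, and let $\alpha_j\in\R^2$ be the nonzero columns of its linear part. Its projection onto a unit vector $\omega$ has the refinable transform
\[
u_\omega(z)=e^{tz}\prod_j\widehat\mu_\beta(\langle\alpha_j,\omega\rangle z),\qquad t=t(\omega)\in\R .
\]
Let a second view have scale $\beta'$, nonzero columns $\alpha_j'$, and transforms $v_\omega$. We claim that if $u_\omega$ and $v_\omega$ are proportional for uncountably many $\omega$, then $\beta=\beta'$.

Uncountably many of these $\omega$ lie in one open sector on which none of the forms $\langle\alpha_j,\cdot\rangle$, $\langle\alpha_j',\cdot\rangle$ vanishes. By Lemma \ref{lem:psi}(1),
\begin{equation}\label{eq:ridge}
\sum_j\Psi_\beta(|\langle\alpha_j,\xi\rangle|)=\sum_j\Psi_{\beta'}(|\langle\alpha_j',\xi\rangle|)
\end{equation}
on the corresponding rays. By analyticity, \eqref{eq:ridge} holds on the whole sector.

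There are at most three $\alpha_j$, and they span $\R^2$. So one of them, say $\alpha_1$, is parallel to no other. For each column of either view not parallel to $\alpha_1$, differentiate \eqref{eq:ridge} in a direction orthogonal to that column. This removes the corresponding terms, and shows that some derivative of
\[
g(z)=\Psi_\beta(z)-\sum_{j:\ \alpha_j'\parallel\alpha_1}\Psi_{\beta'}\big(z\,|\alpha_j'|/|\alpha_1|\big)
\]
vanishes on $(0,\infty)$. Thus $g$ is a bounded polynomial, hence constant. It follows that $\Psi_\beta(\beta'z)=\Psi_\beta(z)$. By Lemma \ref{lem:psi}(3), $\beta'\in\beta^\Z$, so $\beta'\ge\beta$. Exchanging the two views proves the claim.

Consequently, for all but countably many $\omega$, no two of the finitely many projected views with different scales have proportional transforms. For these $\omega$, Theorem \ref{thm:ind} shows that the projection of each $P_i$ is zero. The Fourier transform of $P_i$ then vanishes on a dense set of lines through the origin, and so $P_i=0$.
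\end{proof}

\end{document}
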